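\documentclass[11pt]{article}

\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Latent Group Recovery for 3D Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

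\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof that the spline-based clustering procedure of Dong, Zhu, Wang, Wang and Song recovers both the number and the membership of the latent groups in a sample of three-dimensional (3D) point clouds. The existing approach passes through a convergence rate in the supremum norm. We replace that rate by an identity in Euclidean space, which compares each fitted cloud with the orthogonal projection of its mean. No spline basis and no supremum-norm stability of the smoother are needed. We also correct the statement. For $n\asymp N^{\nu}$ clouds of $N$ points with $2+\eta$ error moments, recovery was asserted for all $\nu\ge0$ and $\eta>0$. We show that it holds throughout the model class if and only if $\nu\le\eta/2$, and we prove it on a larger range when there are at least two groups. For errors with moments of all orders, no restriction on $\nu$ remains.
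\end{abstract}

\section{Introduction}\label{sec1}

Medical scans and other 3D point clouds record a noisy signal on a solid of irregular shape. Penalized splines on a tetrahedral partition are well suited to such data because they follow the geometry of the solid; see \cite{li2024} and, for planar domains, \cite{laiwang2013}. When many subjects are scanned, their signals may fall into a few unknown classes. \cite{dong2026} estimate these classes by smoothing each cloud, clustering the fits by complete linkage, and choosing the number of clusters by a ratio criterion. Their main result (Theorems 2 and 3, combined in Corollary 4) asserts that the output is the true partition with probability tending to one.

Results of this type are well established for regression curves. \cite{vogt2017,vogt2020} and \cite{chen2019} cluster kernel estimates, and \cite{yang2024} combine agglomerative clustering with a ratio criterion in quantile regression. The clustering step is easy once all preliminary estimates are known to be accurate, so the work lies in proving that accuracy. For this purpose \cite{dong2026} use a supremum-norm rate, uniform over subjects (their Theorem 1). The version of their paper available to us omits the appendix of proofs, but its Remarks 1 and 4 describe the argument, and we know of no other. For trivariate splines such a rate is demanding even for one cloud. The analysis of \cite{li2024} draws on a basis of the smooth spline space, a uniform comparison of empirical and population inner products, optimal-order approximation of derivatives, and the boundedness of the least squares projection in the supremum norm \citep{huang2003}.

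This paper avoids that theory by two observations. The procedure sees the fits only through averages over the observation locations, so the empirical Euclidean norm suffices, and in this norm the least squares projection is automatically a contraction. Moreover, the fits in a group only need to be tightly concentrated around some common point. We take this point to be the projection of the group mean, and the approximation error then drops out of the normal equation by orthogonality.

Our contributions are twofold. First, we give a complete proof of the recovery theorem from a count of the locations in small cells, a tail bound for sums of independent vectors, and the normal equation. The only probability inequalities quoted without proof are those of Markov and Chernoff. Second, we determine the relation between the number of clouds and the error moments that the theorem requires. The original statement imposes none and is false for that reason, even for independent and identically distributed (i.i.d.) errors. Our range is strictly larger than the one in which the supremum-norm rate can hold in general.

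The individual devices are not new. The cancellation of smoothing bias within a group appears in \citet[Section 3.1]{vogt2020}, and our treatment of complete linkage and of the ratio follows the clustering papers above. Comparing penalized and unpenalized fits through an inverse inequality goes back to \cite{golitschek2002}; see also \cite{laiwang2013} and \cite{huangsu2021}. Lemma \ref{design} is a version of Lemma 3 of \cite{li2024}, proved here by counting. Lemma \ref{tail} combines the truncation of \cite{fuk1971} with the hyperbolic cosine method of \cite{pinelis1986} and \cite{pinelis1994}. \cite{mollenhauer2025} apply inequalities of the same kind to ridge regression with heavy-tailed noise.

Section \ref{sec2} recalls the model and the procedure, and Section \ref{sec3} states the assumptions and results. Section \ref{sec4} gives the counterexamples, and Section \ref{sec5} concludes. Appendix \ref{appA} contains the entire proof of the recovery theorem. The counterexamples, on which that proof does not depend, are verified in Appendix \ref{appB}.

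\section{Model and Estimation Methodology}\label{sec2}

Let $\Omega\subset\mathbb{R}^3$ be a fixed bounded polyhedral domain. We observe $n$ clouds at common locations $\bp_1,\ldots,\bp_N\in\Omega$, according to
\[
Y_{ij}=\mu_i(\bp_j)+\eps_{ij},\qquad \mu_i=g_k\ \text{ for } i\in\cG_k .
\]
The unknown nonempty groups $\cG_1,\ldots,\cG_{K_0}$ partition $\{1,\ldots,n\}$. The number $K_0$ and the functions $g_k$ are fixed.

We identify a function with its vector of values at the locations, and write $Y_i=(Y_{ij})_{j\le N}$ and $\eps_i=(\eps_{ij})_{j\le N}$. For $x,y\in\mathbb{R}^N$, put
\[
\langle x,y\rangle=\frac1N\sum_{j=1}^Nx_jy_j,\qquad \|x\|_2=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\frac1N\sum_{j=1}^N|x_j|\le\|x\|_2 .
\]

\subsection{Penalized Splines over Triangulations}

Let $\triangle$ be a triangulation of $\Omega$ into $N_\tau$ tetrahedra, with longest edge $|\triangle|$. Fix integers $d\ge1$ and $r\ge0$. Write $\mathcal{P}$ for the space of all piecewise polynomials of degree at most $d$ on $\triangle$, continuous or not, and $\cS=\cS_d^r(\triangle)=\mathcal{P}\cap\mathcal{C}^r(\Omega)$ for the spline space. The roughness penalty is $\cE(u)=\cE(u,u)$, where
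\[
\cE(u,w)=\sum_{\tau\in\triangle}\int_\tau\sum_{a,b=1}^3(\partial_a\partial_bu)(\partial_a\partial_bw)\,d\bp,\qquad u,w\in\mathcal{P}.
\]
The preliminary estimate $\hmu_i$ minimizes $N\|Y_i-u\|_2^2+h_i\cE(u)$ over $u\in\cS$, where $h_i>0$. It therefore satisfies the normal equation
\begin{equation}\label{normal}
\langle Y_i-\hmu_i,u\rangle=\frac{h_i}{N}\,\cE(\hmu_i,u)\qquad\text{for all }u\in\cS .
\end{equation}
We denote by $\bP$ the orthogonal projection of $\mathbb{R}^N$ onto the value vectors of $\cS$.

\subsection{Estimation of Group Membership}

The distance between two clouds is $\widehat\Pi(i,i')=\|\hmu_i-\hmu_{i'}\|_1$. The distance between two clusters is the largest distance between a member of one and a member of the other. Starting from singletons, the algorithm repeatedly merges a closest pair of clusters. Let $\widehat{\cG}(K)$ be the partition obtained when $K$ clusters remain.

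\subsection{Estimation of the Number of Groups}

For a cluster $A$, let $\overline\mu_A=|A|^{-1}\sum_{i\in A}\hmu_i$, and define
\[
V(A)=\frac1{|A|}\sum_{i\in A}\|\hmu_i-\overline\mu_A\|_1,\qquad \rD(K)=\frac1K\sum_{A\in\widehat{\cG}(K)}V(A).
\]
Given a threshold $\varpi$, put $\rD_\varpi(K)=\rD(K)\mathbf{1}\{\rD(K)\ge\varpi\}$. The ratios are $R(1)=1$ and $R(K)=\rD_\varpi(K)/\rD_\varpi(K-1)$ for $K\ge2$, with $0/0=1$ and $a/0=\infty$ for $a>0$. The estimate $\widehat K$ is the smallest minimizer of $R(K)$ over $1\le K\le\overline K$, where $K_0<\overline K\le n$. A rule for ties is needed because, when $K_0=1$, all the ratios typically equal one.

\section{Asymptotic Theory}\label{sec3}

Limits are taken as $N\to\infty$, and ``w.p.a.1'' means with probability approaching one. The positive constants $c$ and $C$ do not depend on $N$, $i$ or $j$ and may vary between occurrences. We write $\|\cdot\|_{\infty,B}$ for the supremum norm on a set $B$. Assumptions (C1)--(C8) are numbered as in \cite{dong2026}.

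\begin{enumerate}
\item[(C0)] $\max_k\inf_{s\in\cS}\|g_k-s\|_{\infty,\Omega}=O(|\triangle|^{1/2})$.
\item[(C1)] Each $g_k$ lies in the Sobolev space $\mathcal{W}^{d+1,\infty}(\Omega)$.
\item[(C2)] Given the locations, the errors within each cloud are independent, have mean zero and variance $\sigma^2$, and satisfy $\E|\eps_{ij}|^{2+\eta}\le v_\eta$, for constants $\eta,v_\eta>0$.
\item[(C3)] The locations are i.i.d., with a density $f$ such that $c\le f\le C$ on $\Omega$.
\item[(C4)] $N_\tau\asymp N^\kappa$ and $n\asymp N^\nu$, with $0<\kappa<1$ and $\nu\ge0$.
\item[(C5)] Every $\tau\in\triangle$ contains a ball of radius $|\triangle|/\beta$, for a constant $\beta$.
\item[(C6)] $\int_\Omega|g_k-g_l|\,d\bp\ge\omega_0>0$ whenever $k\ne l$.
\item[(C7)] $\min_k|\cG_k|\ge cn$, $\varpi\to0$, and $\rho_N=o(\varpi)$, where $\rho_N=(N_\tau\log N/N)^{1/2}$.
\item[(C8)] $\max_ih_i=o(N^{1/2}N_\tau^{-2/3})$.
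\item[(C9)] Either $\nu\le\eta/2$, or else $K_0\ge2$ and $\nu<\nu_*:=1+\eta-\kappa(1+\eta/2)$.
\end{enumerate}
Note that $\nu_*>\eta/2$, because $\kappa<1$.

\begin{remark}
Assumptions (C1)--(C6) are those of \cite{dong2026}, with the tacit independence written out. Dependence between clouds is unrestricted. Our (C7) and (C8) are weaker than theirs: we drop their (C7)(ii), the bias term in their (C7)(iii), and the requirement $\max_ih_i=o(N^{3/4}N_\tau^{-1})$.

Assumption (C0) is also tacit in their paper, whose bias term presupposes the much stronger order $|\triangle|^{d+1}$. For $r=0$, (C0) follows from (C1) by linear interpolation. For $d\ge6r+3$, it follows from Theorem 3.5.2 of \cite{lai1989}, restated as Lemma 1 of \cite{li2024}: each $g\in\mathcal{W}^{d+1,\infty}(\Omega)$ is within $C|\triangle|^{d+1}$ of $\cS$ in the supremum norm, with $C$ depending on $g$ and on the shape, but not the size, of $\triangle$.

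The one new condition is (C9). It is no restriction for Gaussian errors, or for any errors with bounded moments of every order, since $\eta$ can then be taken larger than $2\nu$. Section \ref{sec4} shows that neither (C0) nor (C9) can be deleted.
\end{remark}

We begin with the bound that replaces the supremum-norm rate. Put
\[
\delta_i=\|\hmu_i-\bP\mu_i\|_2,\qquad \Lambda_N=\max\bigl\{1,\;N^{(\nu-\eta/2)/(2+\eta)}\bigr\}.
\]

\begin{theorem}\label{rate}
If (C0)--(C5) and (C8) hold, then
\[
\max_{1\le i\le n}\delta_i=O_p(\Lambda_N\rho_N),\qquad \frac1n\sum_{i=1}^n\delta_i=O_p\bigl\{(N_\tau/N)^{1/2}\bigr\}.
\]
\end{theorem}

\begin{remark}
Neither bound has a bias term. We have $\Lambda_N=1$ when $\nu\le\eta/2$, and $\Lambda_N\rho_N\to0$ when $\nu<\nu_*$.
\end{remark}

The next two theorems treat the membership and the number of groups.

\begin{theorem}\label{member}
If (C0)--(C6) and (C8) hold and $\nu<\nu_*$, then
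\[
\Prob\bigl(\widehat{\cG}(K_0)=\{\cG_1,\ldots,\cG_{K_0}\}\bigr)\to1 .
\]
\end{theorem}

\begin{theorem}\label{number}
If (C0)--(C9) hold, then $\Prob(\widehat K=K_0)\to1$. If moreover $K_0\ge2$ and $\nu\le\eta/2$, then w.p.a.1 the ratio has no other minimizer.
\end{theorem}

Together they give the recovery theorem.

\begin{corollary}\label{main}
If (C0)--(C9) hold, then
\[
\Prob\bigl(\widehat{\cG}(\widehat K)=\{\cG_1,\ldots,\cG_{K_0}\}\bigr)\to1 .
\]
\end{corollary}

\begin{remark}
The penalties enter the proof only through the pathwise inequality \eqref{key}. They may therefore be chosen from the data, for instance by generalized cross-validation, within any deterministic range that satisfies (C8). Corollary \ref{main} also implies that an estimator computed from the estimated groups agrees w.p.a.1 with the same estimator computed from the true groups. We do not revisit the separate limit theory for that oracle estimator.
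\end{remark}

\section{Counterexamples}\label{sec4}

Each model in the next proposition satisfies (C0), satisfies (C1)--(C8) in the original form of \cite{dong2026}, and has errors that are mutually independent given the locations.

\begin{proposition}\label{sharp}
Fix $\eta>0$.
\begin{enumerate}
\item[(i)] Let $\nu>1+\eta$. For any $d$, $r$, $\kappa$ and $K_0\ge2$, there is a model with i.i.d.\ errors from one fixed law in which the conclusions of Theorem \ref{member} and Corollary \ref{main} fail.
\item[(ii)] Let $\nu>\eta/2$. For any $d$ and $r$ and all sufficiently small $\kappa$, there is a model with $K_0=1$ in which $\Prob(\widehat K=K_0)\not\to1$. Its error laws depend on $N$ and on the locations.
\item[(iii)] Let $d\ge4r+4$ and $\nu>\eta/2-\kappa(1+\eta/2)$. There is a model with constant $g_k$ and i.i.d.\ errors from one fixed law in which $\max_i\|\hmu_i-\mu_i\|_{\infty,\Omega}$ is not $O_p(\rho_N)$. If $\nu>1+\eta-\kappa(2+\eta)$, the law can be chosen so that this maximum is not even $O_p(1)$.
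\end{enumerate}
\end{proposition}

\begin{remark}
By Corollary \ref{main} and part (ii), recovery holds in all models satisfying (C0)--(C8) with given $(\nu,\eta)$ if and only if $\nu\le\eta/2$. Part (iii) shows that Theorem 1 of \cite{dong2026} also needs a growth condition. The two cutoffs in (iii) lie strictly below $\eta/2$ and $\nu_*$, respectively. Thus nothing is lost by leaving the supremum norm, and the groups are recovered in some models where the fits are not uniformly consistent.
\end{remark}

\begin{remark}
Some condition like (C0) is unavoidable. Take uniform locations on a cube, bounded errors, fixed $n$, and $r=d$, so that $\cS$ consists of the global polynomials of degree at most $d$. Let $K_0=2$, let $g_1=0$, and let $g_2$ be a nonzero polynomial orthogonal to $\cS$ in $L^2(\Omega)$. Then \eqref{normal} gives $\|\hmu_i\|_2\le\|\bP Y_i\|_2=O_p(N^{-1/2})=o_p(\varpi)$, so $\widehat K=1$ w.p.a.1.
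\end{remark}

\section{Conclusion}\label{sec5}

This paper derives exact recovery of latent groups of point clouds from Euclidean estimates, and identifies $\nu\le\eta/2$ as the exact condition on $(\nu,\eta)$ for recovery throughout the model class. The proof of recovery uses only that $\cS$ is a subspace of $\mathcal{P}$ satisfying (C0), so the smoothness constraints across faces never have to be analyzed.

A finer question is left open. For $K_0\ge2$ and a given $\kappa$, recovery holds when $\nu<\nu_*$ and can fail when $\nu>1+\eta$. We do not decide the interval between these values, whose length tends to zero with $\kappa$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Main Results}\label{appA}

By (C5), each $\tau\in\triangle$ has volume of order $|\triangle|^3\asymp N_\tau^{-1}$, and an affine map from $\tau$ onto a fixed reference tetrahedron has Lipschitz constant at most $C|\triangle|^{-1}$. Since polynomials of degree at most $d$ form a finite-dimensional space, every such polynomial $u$ satisfies
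\begin{equation}\label{scale}
\|\nabla^mu\|_{\infty,\tau}\le C|\triangle|^{-m}\|u\|_{\infty,\tau},\qquad m=1,2 .
\end{equation}
Almost surely no location lies on a face, so members of $\mathcal{P}$ have well-defined value vectors. Let $e_1,\ldots,e_N$ be the coordinate vectors of $\mathbb{R}^N$.

\begin{lemma}\label{design}
Under (C3)--(C5), there are events $\cA_N$, determined by the locations and with $\Prob(\cA_N)\to1$, on which, for all $u\in\mathcal{P}$ and all $j$,
\[
\text{\rm(a)}\ \sum_{\tau\in\triangle}\|u\|_{\infty,\tau}^2\le CN_\tau\|u\|_2^2,\qquad
\text{\rm(b)}\ \cE(u)\le C|\triangle|^{-4}\|u\|_2^2,\qquad
\text{\rm(c)}\ \|\bP e_j\|_2\le \frac{CN_\tau^{1/2}}{N}.
\]
\end{lemma}

\begin{proof}
Cut the reference tetrahedron into finitely many closed cells of positive volume, and carry them affinely to each $\tau$. By \eqref{scale}, the reference cells can be fixed so small that every $u\in\mathcal{P}$ oscillates by at most $\|u\|_{\infty,\tau}/2$ on each cell of $\tau$. The number of locations in a cell is binomial with mean at least $cN/N_\tau$. Let $\cA_N$ be the event that every cell contains at least $cN/(2N_\tau)$ locations. Chernoff's bound gives $\Prob(\cA_N^c)\le CN_\tau\exp\{-cN/(8N_\tau)\}\to0$.

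On a cell of $\tau$ where $|u|$ attains its maximum, $|u|\ge\|u\|_{\infty,\tau}/2$. Summing $u^2$ over the locations in these cells proves (a). By \eqref{scale}, $\cE(u)\le C|\triangle|^{-1}\sum_\tau\|u\|_{\infty,\tau}^2$, so (a) gives (b). For $u=\bP e_j$, (a) gives $\|u\|_2^2=\langle e_j,u\rangle=u(\bp_j)/N\le CN_\tau^{1/2}\|u\|_2/N$, which is (c).
\end{proof}

\begin{lemma}\label{tail}
Assume (C2) and (C4), condition on the locations, and put $T=\Lambda_N(N\log N)^{1/2}$. There is a constant $C$ such that, uniformly over nonrandom vectors $b_1,\ldots,b_N$ of norm at most one in any Euclidean space,
\[
\Prob\Bigl(\max_{1\le i\le n}\Bigl\|\sum_{j=1}^N\eps_{ij}b_j\Bigr\|>CT\Bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Since $T^{2+\eta}\ge N^{1+\nu}\log N$, Markov's inequality shows that $\max_{i,j}|\eps_{ij}|\le T$ w.p.a.1. Let $\xi_{ij}$ be $\eps_{ij}\mathbf{1}(|\eps_{ij}|\le T)$ minus its mean. That mean has modulus at most $\E\eps_{ij}^2/T\le C/T$, and $N/T\le T$. It therefore suffices to prove the claim for the $\xi_{ij}$.

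Put $\lambda=\eta\log N/(8T)$, so that $\lambda^2\le C\log N/N$ and $e^{\lambda|\xi_{ij}|}\le e^{2\lambda T}=N^{\eta/4}$. Splitting according to whether $\lambda|\xi_{ij}|\le1$, we obtain
\begin{equation}\label{moment}
\E\bigl(\xi_{ij}^2e^{\lambda|\xi_{ij}|}\bigr)\le e\,\E\xi_{ij}^2+N^{\eta/4}\lambda^\eta\,\E|\xi_{ij}|^{2+\eta}\le C .
\end{equation}
The Hessian of the smooth function $F(x)=\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $F(x)$. Also $F(x+ty)\le F(x)e^{\|y\|}$ for $0\le t\le1$. Taylor's formula gives
\[
F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\tfrac12F(x)\|y\|^2e^{\|y\|}.
\]
Add the independent centered vectors $y=\lambda\xi_{ij}b_j$ one at a time. The linear term has mean zero, so \eqref{moment} yields $\E F(\lambda\sum_j\xi_{ij}b_j)\le(1+C\lambda^2)^N\le N^{C}$. By Markov's inequality,
\[
\Prob\Bigl(\max_i\Bigl\|\sum_j\xi_{ij}b_j\Bigr\|>aT\Bigr)\le2nN^{C-a\eta/8},
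\]
which tends to zero for a large constant $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Work on $\cA_N$, where a spline is determined by its value vector. Put $s=\bP\mu_i$ and $w=\hmu_i-s$, both in $\cS$. Then $Y_i-\hmu_i=(\mu_i-s)+\eps_i-w$, and $\mu_i-s$ is orthogonal to $\cS$. Taking $u=w$ in \eqref{normal} gives the identity
\begin{equation}\label{identity}
\|w\|_2^2+\frac{h_i}{N}\cE(w)=\langle\bP\eps_i,w\rangle-\frac{h_i}{N}\cE(s,w).
\end{equation}
By (C1), some piecewise constant $\ell\in\mathcal{P}$ has $\|\mu_i-\ell\|_2\le C|\triangle|$. By (C0), $\|\mu_i-s\|_2\le C|\triangle|^{1/2}$. The penalty vanishes on piecewise constants, so the Cauchy--Schwarz inequality and Lemma \ref{design}(b) give
\[
|\cE(s,w)|=|\cE(s-\ell,w)|\le C|\triangle|^{-4}\|s-\ell\|_2\|w\|_2\le CN_\tau^{7/6}\|w\|_2 .
\]
Insert this in \eqref{identity} and discard $\cE(w)\ge0$. We obtain, for every $i$,
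\begin{equation}\label{key}
\delta_i\le\|\bP\eps_i\|_2+Ch_iN_\tau^{7/6}/N .
\end{equation}
By (C8), the last term is $o\{(N_\tau/N)^{1/2}\}$ uniformly in $i$. Now write $\bP\eps_i=\sum_j\eps_{ij}\bP e_j$. Lemmas \ref{design}(c) and \ref{tail} show that $\max_i\|\bP\eps_i\|_2\le CN_\tau^{1/2}T/N=C\Lambda_N\rho_N$ w.p.a.1, which proves the first bound. Given the locations, $\E\|\bP\eps_i\|_2^2=\sigma^2\sum_j\|\bP e_j\|_2^2\le CN_\tau/N$, and Markov's inequality proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{member}]
Since $\nu<\nu_*$, Theorem \ref{rate} gives $\max_i\delta_i=o_p(1)$. With (C0), this implies $\max_i\|\hmu_i-\mu_i\|_1=o_p(1)$. By the law of large numbers, uniformly over $i\in\cG_k$ and $i'\in\cG_l$,
\[
\widehat\Pi(i,i')=\|g_k-g_l\|_1+o_p(1)=\int_\Omega|g_k-g_l|f\,d\bp+o_p(1).
\]
By (C3) and (C6), there is a constant $\omega>0$ such that, w.p.a.1,
\begin{equation}\label{gap}
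\widehat\Pi(i,i')<\omega\quad\text{if and only if}\quad i\text{ and }i'\text{ belong to the same group}.
\end{equation}
Call a cluster \emph{pure} if it lies within one group. If all clusters are pure and there are more than $K_0$ of them, then two lie in the same group. Under \eqref{gap}, a closest pair is then at distance less than $\omega$, and so its union is pure. By induction, $\widehat{\cG}(K)$ consists of pure clusters for every $K\ge K_0$. A partition into $K_0$ pure clusters is the true partition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{number} and Corollary \ref{main}]
Assumption (C9) implies $\nu<\nu_*$, so we may work on the event \eqref{gap}. For every cluster $A$, the triangle inequality gives
\begin{equation}\label{V}
V(A)\ge\frac1{2|A|^2}\sum_{i,i'\in A}\widehat\Pi(i,i'),\qquad\text{and}\qquad V(A)\le\frac2{|A|}\sum_{i\in A}\delta_i\quad\text{if $A$ is pure}.
\end{equation}
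If $K<K_0$, some cluster contains two whole groups. The first inequality and (C7) then give $\rD(K)\ge c^2\omega/K_0$, which exceeds $\varpi$ for large $N$. The second inequality and Theorem \ref{rate} give $\rD(K_0)\le2(cn)^{-1}\sum_i\delta_i=o_p(\varpi)$. Hence, if $K_0\ge2$, then w.p.a.1 we have $R(K)>0$ for $K<K_0$ and $R(K_0)=0$, so that $\widehat K=K_0$.

If $\nu\le\eta/2$, then also $\max_{K\ge K_0}\rD(K)\le2\max_i\delta_i=O_p(\rho_N)=o_p(\varpi)$. Thus, w.p.a.1, $R(K)=1$ for all $K>K_0$. This gives $\widehat K=1$ when $K_0=1$, and uniqueness of the minimizer when $K_0\ge2$. The corollary follows from Theorems \ref{member} and \ref{number}.
\end{proof}

\section{Verification of the Counterexamples}\label{appB}

Take uniform locations on a cube, triangulations satisfying (C4) and (C5), constant means $g_k=k-1$, and groups of nearly equal size. Set $h_i=1/N$, $\varpi=\rho_N\log N$ and $\overline K=K_0+2$. These choices satisfy (C0) and all the original assumptions that do not concern the errors. Put $q=2+\eta$. The fits are $\hmu_i=\bS Y_i$ for a matrix $\bS$ that depends only on the locations. Taking $u=\bS y$ and $u=1$ in the normal equation for data $y$ shows that
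\begin{equation}\label{smoother}
\|\bS y\|_2\le\|\bP y\|_2\le\|y\|_2,\qquad \|\bS y\|_1\ge|\langle\bS y,1\rangle|=|\langle y,1\rangle| .
\end{equation}

Parts (i) and (iii) use the following error law. Fix $\alpha>q$. For sample sizes $N_1<N_2<\cdots$, with corresponding numbers of clouds $n_m$, put $\pi_m=(n_mN_m)^{-1}$ and $M_m=\pi_m^{-1/\alpha}$. Let $N_m$ grow so fast that
\[
\sum_m\pi_m^{1-q/\alpha}\le1,\qquad \max_{l<m}M_l\le\log N_m,\qquad \sum_{l>m}\pi_l=o(\pi_m).
\]
Let the errors be i.i.d.\ and independent of the locations, equal to each of $\pm M_m$ with probability $\pi_m/2$ for $m\ge1$, and zero otherwise. They are symmetric and $\E|\eps_{ij}|^q\le1$. For $N=N_m$, let $\mathcal{F}$ be the event that exactly one of the $nN$ errors has modulus $M=(nN)^{1/\alpha}$ and all the others have modulus at most $\log N$. Then $\Prob(\mathcal{F})\to e^{-1}$ along this subsequence.

\begin{proof}[Proof of Proposition \ref{sharp}(i)]
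Choose $q<\alpha<1+\nu$, so that $M/N$ grows like a positive power of $N$. On $\mathcal{F}$, \eqref{smoother} gives $\|\hmu_i\|_1\ge M/N-C\log N$ for the cloud with the large error, and $\|\hmu_i\|_1\le C\log N$ for every other cloud. The exceptional cloud therefore stays a singleton until the last merge. Since $K_0\ge2$ and every group has at least two members for large $N$, the partition $\widehat{\cG}(K_0)$ is wrong on $\mathcal{F}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}(ii)]
Since $\nu>\eta/2$, all sufficiently small $\kappa<1/3$ satisfy $(1+\nu-3\kappa)/q>(1+\kappa)/2$. Fix a ball of radius $1/N_\tau$ inside one tetrahedron, and let $J$ index the locations in it. Then w.p.a.1 the event $\cA_N$ holds and $|J|$ is within a factor of two of its mean, which is of order $N^{1-3\kappa}$. Condition on such locations, with $N$ large; in all other cases let the errors be independent random signs.

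Put $\pi=(n|J|)^{-1}$ and $M=\pi^{-1/q}$, so that $M/N\ge N^c\rho_N$. Let $\zeta_{ij}$ be independent random signs. For $j\notin J$, set $\eps_{ij}=\zeta_{ij}$. For $j\in J$, set
\[
\eps_{ij}=(1-26\pi M^2)^{1/2}\zeta_{ij}+\chi_{ij},
\]
where, independently, $\chi_{ij}$ equals each of $\pm2M,\pm3M$ with probability $\pi$ and is zero otherwise. Since $\pi M^2\to0$ and $\pi M^q=1$, (C2) holds with $\sigma=1$. With probability tending to $e^{-4}$, the only nonzero $\chi_{ij}$ are one $2M$ and one $3M$, in different clouds. The sign terms are bounded, and the proof of Lemma \ref{tail} does not use equality of variances. Applying it with $2\nu$ in place of $\eta$, together with Lemma \ref{design}(c) and \eqref{smoother}, shows that w.p.a.1 the sign terms contribute at most $C\rho_N$ in norm to every fit.

For $j,j'\in J$ and $u=\bP(e_j-e_{j'})$, \eqref{scale} and Lemma \ref{design}(a) give
\[
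N\|u\|_2^2=u(\bp_j)-u(\bp_{j'})\le CN_\tau^{-1}|\triangle|^{-1}N_\tau^{1/2}\|u\|_2\le CN_\tau^{-1/6}\|u\|_2 .
\]
Hence $\|\bS e_j-\bS e_{j'}\|_1=o(1/N)$. Fix $j\in J$, and put $z=M\bS e_j$ and $L=\|z\|_1$. By \eqref{smoother}, $L\ge M/N$. On the events above, up to errors of $\|\cdot\|_1$-norm $o(L)$, two fits equal $2z$ and $3z$ and the rest equal zero. So $\widehat{\cG}(3)$ consists of the two exceptional singletons and one cluster of all other clouds, and the next merge joins the two singletons. Thus $\rD(3)\le C\rho_N<\varpi$ and $\rD(2)\ge L/5>\varpi$. It follows that $R(3)=0<R(1)$, so $\widehat K\ne1$ with probability at least $e^{-4}-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}(iii)]
Use the i.i.d.\ law above with $N=N_m$, and work on $\cA_N$. For each $\tau$, the $(r+1)$th power of the product of its four barycentric coordinates, extended by zero, lies in $\cS$. Hence $\dim\cS\ge N_\tau$. By \eqref{normal}, $\bS$ is symmetric and vanishes on the orthogonal complement of $\cS$. By Lemma \ref{design}(b), its eigenvalues on $\cS$ lie between $(1+CN^{-2}|\triangle|^{-4})^{-1}\ge1/2$ and $1$. Therefore $\sum_j\bS_{jj}\ge N_\tau/2$, while $\bS_{jj}\le\bP_{jj}=N\|\bP e_j\|_2^2\le CN_\tau/N$. So at least $cN$ indices $j$ have $\bS_{jj}\ge N_\tau/(4N)$.

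Given $\mathcal{F}$ and the locations, the position $(i,j)$ of the large error is uniform, and its sign is symmetric and independent of everything else. Reversing that sign changes $\hmu_i(\bp_j)$ by $2M\bS_{jj}$. Consequently, with probability bounded away from zero,
\[
\max_i\|\hmu_i-\mu_i\|_{\infty,\Omega}\ge\frac{MN_\tau}{4N}\asymp N^{(1+\nu)/\alpha+\kappa-1}.
\]
The two conditions on $\nu$ in (iii) are $(1+\nu)/q>(1-\kappa)/2$ and $(1+\nu)/q>1-\kappa$. For $\alpha$ close enough to $q$, the first makes this lower bound exceed $\rho_N$ by a power of $N$, and the second makes it diverge.
\end{proof}

\end{document}
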